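\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec,hyperref}
\titleformat{\subsubsection}[runin]{\normalfont\bfseries}{\thesubsubsection}{1em}{}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On Averaging Beyond the Huber Bound for Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For many stepsize schedules, the worst case of gradient descent on smooth convex problems is a Huber function. As the steps grow, this eventually ceases to hold. In the familiar cases, the change occurs when a second instance, typically a quadratic, ties with the Huber function. We ask whether such a tie must occur and show that it need not. For both the objective gap and the gradient norm, we give a three-step schedule whose only worst case is the Huber instance, although every proportional lengthening of its steps violates the Huber bound. Consequently, for every $N\geq3$, there is an open set of $N$-step schedules for which the Huber bound fails and yet every nondegenerate average is strictly worse than the last iterate. This disproves both parts of a conjecture of Luner and Grimmer. Near our three-step schedules, the failure cannot be seen in fewer than three dimensions.
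\end{abstract}

\section{Introduction}
Many exact guarantees in smooth convex optimization are attained by the same function. Consider gradient descent
\[
x_{k+1}=x_k-\frac{h_k}{L}\nabla f(x_k),\qquad k=0,\dots,N-1,
\]
on a convex $f$ with $L$-Lipschitz gradient, started within distance $D$ of a minimizer $x_\star$. Let $S=\sum_kh_k$. One-dimensional Huber functions, whose gradient is constant along the trajectory, show that no positive schedule can guarantee more than
\begin{equation}\label{huber}
f(x_N)-f(x_\star)\leq\frac{LD^2}{4S+2}\qquad\text{or}\qquad\|\nabla f(x_N)\|\leq\frac{LD}{S+1}\ .
\end{equation}
Having fixed one of these two measures, we say the \emph{Huber bound holds} at $h$ if the corresponding inequality is valid on every instance. Results of this kind are known for suitable constant stepsizes~\cite{DT,Kim,Zhao}, dynamically increasing stepsizes~\cite{TV}, silver stepsizes~\cite{AP,Wang}, and recursively composed schedules~\cite{GSW,ZJ}.

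The design of long schedules has been guided by hedging: steps are lengthened until a second instance becomes exactly as bad as the Huber function. The composable schedules of Grimmer, Shu, and Wang~\cite{GSW} tie with a quadratic by definition. This suggests our first question, which we have not seen raised:
\begin{quote}
\emph{If a schedule is as long as the Huber bound permits, must it have a second worst-case instance?}
\end{quote}
The answer is no, already for three steps.

This question bears directly on iterate averaging. Luner and Grimmer~\cite{LG} proved that whenever the Huber bound holds (their conditions (C1) and (C2)), reporting $x_\sigma=\sum_j\sigma_jx_j$ is strictly worse in the worst case than reporting $x_N$, for all \emph{nondegenerate} convex weights $\sigma\neq(0,\dots,0,1)$. Based on computations for $N=2,3$, they conjectured the converse for each measure~\cite[Section 3.2.1]{LG}. Their conjecture is our second question:
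\begin{quote}
\emph{If the Huber bound fails, does some average improve on the last iterate?}
\end{quote}
Again the answer is no. Where there is no tie, the worst case leaves the Huber instance continuously. For a while, it remains close enough to that instance to defeat every average.

Our proofs use the Performance Estimation Problem (PEP) framework of Drori and Teboulle~\cite{DT} and Taylor, Hendrickx, and Glineur~\cite{THG}. Worst cases of short variable schedules were explored with these tools by Daccache~\cite{Dac} and Eloi~\cite{Eloi}. The closest precedents for our instances concern extrapolated outputs, for which planar trajectories with turning gradients were observed in~\cite{LG} and constructed by Liu~\cite{Liu}. Here the output is the unmodified last iterate.

\subsection{Our Contributions}
Both results below hold for the objective gap and, with different schedules, for the gradient norm.

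\begin{theorem}[Informal, The Huber Bound Can Be Lost Without a Tie]
There is a three-step schedule $\bar h$ whose only worst case is the Huber instance, such that the Huber bound fails at $\theta\bar h$ for every $\theta>1$. Near $\bar h$, violating the bound requires at least three dimensions.
\end{theorem}

\begin{theorem}[Informal, Averaging Can Hurt Beyond the Huber Bound]
For every $N\geq3$, there is a nonempty open set of positive schedules for which the Huber bound fails and the last iterate is the unique optimal average.
\end{theorem}

\begin{remark}
The displayed inequalities in the conjecture of~\cite{LG} ask for an average that beats the value in~\eqref{huber}, which the Huber instances themselves rule out. We disprove the weaker statement given there in words, that the Huber bound holds exactly when averaging is not beneficial.
\end{remark}

Numerically, $\bar h\approx(1.53,2.26,1.43)$ for the objective gap and $\bar h\approx(1.5,1.898,1.385)$ for the gradient norm. The second example shows that steps longer than two are not needed. Our results are qualitative: we do not estimate the size of the open sets, and we expect them to be thin. In the second example the quadratic comes within about $0.2\%$ of a tie, which may explain why earlier numerics did not reveal the effect. We do not address $N\leq2$.

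\paragraph{Outline.} Section~\ref{sec:pre} fixes notation. Section~\ref{sec:tie} answers the first question and Section~\ref{sec:avg} the second. Section~\ref{sec:dim} treats dimension. The dual certificates behind all three are constructed in Appendix~\ref{app}.

\section{Preliminaries on Performance Estimation}\label{sec:pre}
By scaling and translation, take $L=D=1$, $x_\star=0$, and $f(x_\star)=0$. We use the following interpolation theorem~\cite{THG}. Finitely many triples $(x_i,g_i,f_i)\in\R^m\times\R^m\times\R$ are the points, gradients, and values of a $1$-smooth convex function on $\R^m$ if and only if
\[
Q_{ij}:=f_i-f_j-\ip{g_j}{x_i-x_j}-\tfrac12\|g_i-g_j\|^2\geq0\qquad\text{for all }i,j\ .
\]
In terms of $y_i=x_i-g_i$ and $F_i=f_i-\frac12\|g_i\|^2$, this quantity is
\[
Q_{ij}=F_i-F_j-\ip{g_j}{y_i-y_j}\ .
\]

\emph{Data} for a schedule $h$ consist of any $x_0,g_0,\dots,g_N\in\R^m$ and $F_0,\dots,F_N\in\R$, with $x_{k+1}=x_k-h_kg_k$ and with the triple indexed by $\star$ equal to zero. Data are \emph{feasible} if $Q_{ij}\geq0$ for all $i,j\in\{\star,0,\dots,N\}$. Thus feasible data are exactly the runs of gradient descent. Writing $w_k=h_k-1$, all data satisfy
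\begin{equation}\label{basic}
y_k-y_{k+1}=w_kg_k+g_{k+1},\qquad \ip{g_i-g_j}{y_i}=Q_{ij}+Q_{\star i}-Q_{\star j}\ .
\end{equation}
To treat both measures together, define
\begin{align*}
&\text{objective gap:}&\tau&=1+2S,&\Delta&=\|x_0\|^2-2\tau f_N\ ,\\
&\text{gradient norm:}&\tau&=1+S,&\Delta&=\|x_0\|^2-\tau^2\|g_N\|^2\ .
\end{align*}
The Huber bound holds if and only if $\Delta\geq0$ on all feasible data. Let $T_k=\tau-1-\sum_{j<k}h_j$. The \emph{Huber data} with gradient $g$ are
\[
g_k=g,\qquad x_0=\tau g,\qquad y_k=T_kg,\qquad F_k=T_k\|g\|^2\ .
\]
They are feasible and have $\Delta=0$.

Finally, data may always be taken in $\R^{N+2}$. For $h$ in a compact set, the feasible data with $\|x_0\|=1$ form a compact set. In particular, worst cases are attained.

\section{The Huber Bound Can Be Lost Without a Tie}\label{sec:tie}
\begin{theorem}\label{thm:tie}
For either measure, there is $\bar h\in(1,\infty)^3$ such that:
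\begin{enumerate}
\item[(i)] All feasible data for $\bar h$ have $\Delta\geq0$, with equality only for Huber data.
\item[(ii)] For every $\theta>1$, some instance on $\R^3$ violates the Huber bound at $\theta\bar h$.
\end{enumerate}
\end{theorem}

The idea is to find a dual certificate whose equality conditions have only Huber solutions, but can be met asymptotically by perturbations of Huber data. Let
\[
E=\{(0,1),(1,2),(1,3),(2,3),(2,0)\}\ .
\]
Put $E'=\emptyset$ for the objective gap and $E'=\{(3,0),(3,1),(3,2),(3,\star)\}$ for the gradient norm. The next lemma is proven in Appendix~\ref{app}.

\begin{lemma}\label{lem:cert}
For either measure, there is $\bar h\in(1,\infty)^3$ with the following properties. For $h$ near $\bar h$, there are positive multipliers $c_k,\lambda_{ij}$ and a symmetric $4\times4$ matrix $M$, all continuous in $h$, such that $\sum_kc_k=\tau$, the rows of $M$ sum to zero, and all data (feasible or not) satisfy
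\begin{equation}\label{cert}
\Delta=\|W\|^2+2\sum_{k=0}^3c_kQ_{\star k}+2\sum_{(i,j)\in E\cup E'}\lambda_{ij}Q_{ij}+\sum_{i,j=0}^3M_{ij}\ip{g_i}{g_j}\ ,
\end{equation}
where $W=x_0-\sum_kc_kg_k$. Moreover, at $h=\bar h$:
\begin{enumerate}
\item[(a)] $M=qq^T$ with $q_0,q_1,q_3>0$ and $\sum_kq_k=0$. We write $U=\sum_kq_kg_k$.
\item[(b)] There are $a_1,a_2\geq0$ with $a_1+a_2<1$ such that $W$ is a nonzero multiple of $V=y_3-a_1y_1-a_2y_2$ plus a multiple of $U$. For the gradient norm, $a_1=a_2=0$.
\item[(c)] The numbers
\begin{gather*}
\rho=\frac{q_1}{q_0},\qquad\Lambda=w_1+\rho h_1+w_1h_2\frac{q_3}{q_0},\qquad z=\frac{a_1w_1}{1-a_1-a_2},\\
\xi_0=\frac{z+h_1-\rho w_0}{T_0},\qquad\xi_1=\frac{z+w_1}{T_1},\qquad\xi_2=\frac{z}{T_2}
\end{gather*}
satisfy $w_0\Lambda>1$, $\rho h_0<h_1$, $\xi_2<\xi_1<\xi_0$, and
\begin{equation}\label{order}
(\Lambda-w_1)(\xi_0-\xi_1)>\rho h_1(\xi_0-\xi_2)\ .
\end{equation}
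\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:tie}}
Fix $h=\bar h$. By (b), $U=W=0$ is equivalent to $U=V=0$. Huber data solve these linear equations. By~\eqref{basic}, so do the following two scalar trajectories:
\begin{align}
(g_k)&=v:=(-\rho,\,1,\,0,\,0),&(y_k)&=(T_0\xi_0,\,T_1\xi_1,\,T_2\xi_2,\,z),\label{modeA}\\
(g_k)&=r:=(\Lambda,\,-1,\,w_1,\,-w_1w_2),&(y_k)&=(w_0\Lambda-1,\,0,\,0,\,0).\label{modeB}
\end{align}
Every solution with $y_1=y_2=0$ is a (vector) multiple of~\eqref{modeB}. Indeed, $V=0$ gives $y_3=0$. Then~\eqref{basic} determines $g_2,g_3$ from $g_1$, and $U=0$ determines $g_0$.

\subsubsection{Verification that the Worst Case is Unique.}
On feasible data, every term of~\eqref{cert} is nonnegative, the last sum being $\|U\|^2$. Hence $\Delta\geq0$.

Suppose $\Delta=0$. Then $U=W=0$, all $Q_{\star k}$ vanish, and $\ip{g_i-g_j}{y_i}=0$ for $(i,j)\in E$. Let $\mathcal G$ be the span of the differences $g_i-g_j$. Since $U=0$ and $q_0,q_1\neq0$, this space is spanned by the differences among $g_1,g_2,g_3$, and also by those among $g_0,g_2,g_3$. So both $y_1$ and $y_2$ are orthogonal to $\mathcal G$.

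The projection of the trajectory onto $\mathcal G$ is therefore~\eqref{modeB} times some vector $u$. It follows that
\[
0=\ip{g_0-g_1}{y_0}=(\Lambda+1)(w_0\Lambda-1)\|u\|^2\ .
\]
Thus $u=0$ and all gradients are equal. Together with $W=0$ and $Q_{\star k}=0$, this identifies the data as Huber data, proving (i).

\subsubsection{Construction of Asymptotically Tight Data.}
Let $\gamma=(\rho\xi_2,-\xi_1,0,0)$, and define $\Theta>0$ and $t>0$ by
\[
\Theta=\frac{\xi_0-\xi_1+\rho(\xi_0-\xi_2)}{\Lambda+1}=\frac{t^2(w_0\Lambda-1)}{T_0}\ .
\]
For large $\eta$, take
\[
g_k=(\eta+\gamma_k/\eta,\ v_k,\ tr_k)\in\R^3
\]
and choose $x_0$ so that $V=0$. The second and third coordinates of the trajectory are then~\eqref{modeA} and $t$ times~\eqref{modeB}. The first coordinate of $y_k$ is $T_k\eta+O(1/\eta)$, and $U,W=O(1/\eta)$.

Set $F_k=\ip{g_k}{y_k}$, as for the Moreau envelopes of support functions used in~\cite{MC}. Then $Q_{\star k}=0$ and $Q_{ij}=\ip{g_i-g_j}{y_i}$. For $i\leq2$, we obtain $Q_{ij}\to T_i(\psi_{ii}-\psi_{ij})$ as $\eta\to\infty$, where
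\[
(\psi_{ij})=\begin{pmatrix}
\Lambda\Theta-\rho(\xi_0-\xi_2)&\xi_0-\xi_1-\Theta&w_1\Theta&-w_1w_2\Theta\\
-\rho(\xi_1-\xi_2)&0&0&0\\
0&\xi_2-\xi_1&0&0
\end{pmatrix}.
\]
The choice of $\Theta$ gives $\psi_{00}=\psi_{01}$, and~\eqref{order} gives $\psi_{01}>\psi_{02}$. Hence all these limits are nonnegative, and they vanish on $E$. Further, $V=0$ gives
\[
Q_{3j}=a_1(Q_{1j}-Q_{13})+a_2(Q_{2j}-Q_{23})\geq-o(1)\ .
\]
Each $F_k$ tends to infinity, with one exception. For the gradient norm, $y_3=0$ and $F_3=0$, so the terms indexed by $E'$ vanish. For either measure,~\eqref{cert} now shows $\Delta\to0$.

\subsubsection{Longer Steps Violate the Huber Bound.}
Fix $\theta>1$, and put $b=1/\theta$ and $p=x_0/\tau$. The last two coordinates of $g_0,\dots,g_3,p$ do not depend on $\eta$, and they form five distinct points of $\R^2$. For the gradients this is visible from $v$ and $r$. The second coordinate of $p$ is $(z+h_1-\rho h_0)/\tau$, which lies in $(0,1)$ because $\rho h_0<h_1$ and because $\xi_2<\xi_1$ forces $z<T_2$.

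Keep the points $x_k$ and replace $(g_k,f_k)$ by $(bg_k,bf_k)$. This is a trajectory of $\theta\bar h$. For a small fixed $\epsilon>0$, attach the new minimizer
\[
x_\star'=(1-b)p+(\epsilon/\eta,0,0),\qquad f_\star'=b\left(\tfrac{1-b}{2}\|p\|^2-\epsilon\right).
\]
Expanding the new interpolation conditions gives, for $i,j\in\{0,\dots,3\}$,
\begin{align*}
Q'_{ij}/b&=Q_{ij}+\tfrac{1-b}{2}\|g_i-g_j\|^2,\\
Q'_{\star j}/b&=\tfrac{1-b}{2}\|g_j-p\|^2-2\epsilon+o(1),\\
Q'_{j\star}/b&=F_j+\tfrac{1-b}{2}\left(\|g_j\|^2-\|p\|^2\right)+\epsilon\ .
\end{align*}
For small $\epsilon$ and large $\eta$, the first two lines are nonnegative by the distinctness above. In the third, $\|g_j\|^2-\|p\|^2$ is bounded, which suffices when $F_j\to\infty$. In the exceptional case, $F_3=0$ and $\|g_3\|^2-\|p\|^2=-\Delta/\tau^2\to0$. So the new triples come from a $1$-smooth convex function on $\R^3$.

The value of $\tau$ for $\theta\bar h$ is $\tau'$ with $b\tau'=\tau-1+b$. Hence
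\[
\|x_0-x_\star'\|^2=(b\tau')^2\|p\|^2-2b\tau'\epsilon+o(1)\ .
\]
The new value of $\Delta$ is therefore
\[
b\tau'(\Delta/\tau-4\epsilon)+o(1)\qquad\text{or}\qquad(b\tau'/\tau)^2\Delta-2b\tau'\epsilon+o(1)
\]
for the objective gap or the gradient norm, respectively. Both are negative for large $\eta$. This proves (ii).\qed

\section{Averaging Can Hurt Beyond the Huber Bound}\label{sec:avg}
\begin{theorem}\label{thm:avg}
For either measure and every $N\geq3$, there is a nonempty open set of $h\in(0,\infty)^N$ at which the Huber bound fails and every nondegenerate average $x_\sigma$ has a strictly larger worst case than $x_N$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:avg}}
Let $h^\circ=(0,\dots,0,\bar h)\in\R^N$. It suffices to show that the last iterate is the unique optimal average for all nonnegative $h$ near $h^\circ$. Indeed, for $\theta>1$ close to one, $\theta h^\circ$ lies in this neighborhood, and Theorem~\ref{thm:tie}(ii) supplies an instance violating the Huber bound there. By continuity, the same instance violates it for all positive schedules near $\theta h^\circ$.

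For each $h$, choose a worst-case instance $f$ for the last iterate with $\|x_0\|=1$. It has $\Delta\leq0$. As $h\to h^\circ$, every limit point of its data is feasible for $h^\circ$ with $\Delta\leq0$. Zero steps only repeat the initial point, so Theorem~\ref{thm:tie}(i) shows that every limit point is Huber data. Consequently,
\begin{equation}\label{limit}
\omega:=\max_k\|g_k-g_N\|\to0,\qquad\|g_N\|\to1/\tau,\qquad F_k\to T_k/\tau^2\ ,
\end{equation}
with $\tau$ and $T_k$ evaluated at $h^\circ$. Note $T_k>0$ for $k<N$.

For nondegenerate $\sigma$, write
\[
x_\sigma-x_N=\sum_{k<N}h_k(\sigma_0+\dots+\sigma_k)g_k=a\bar g\ ,
\]
where $0<a\leq S$ and $\bar g$ is a convex combination of the gradients. Then $\|\bar g-g_N\|\leq\omega$, so $\ip{g_N}{\bar g}\to1/\tau^2$ uniformly in $\sigma$.

\subsubsection{The Objective Gap.}
For $h$ near $h^\circ$, convexity gives
\[
f(x_\sigma)\geq f(x_N)+a\ip{g_N}{\bar g}>f(x_N)\ .
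\]
So the chosen instance defeats every nondegenerate average.

\subsubsection{The Gradient Norm.}
Here we adapt the instance to $\sigma$. Let $g_\sigma,y_\sigma,F_\sigma$ denote the quantities of $f$ at $x_\sigma$, and put $\delta=g_\sigma-g_N$. If $\ip{\delta}{g_N}>0$, then $\|g_\sigma\|>\|g_N\|$ and we are done. Otherwise, $Q_{\sigma N}\geq0$ gives
\[
F_\sigma\geq F_N+\ip{g_N}{a\bar g-\delta}\geq a\ip{g_N}{\bar g}\ .
\]
By~\eqref{limit}, there is a constant $C>0$, independent of $\sigma$ and of $h$ near $h^\circ$, such that $\vartheta=Ca$ satisfies
\[
\vartheta<1,\qquad\vartheta F_0\leq\min\{F_0,\dots,F_{N-1},F_\sigma\}\ .
\]

Keep the triples indexed by $0,\dots,N-1,\sigma$, and replace the minimizer by the point $\vartheta y_0$ with value $\vartheta F_0$. The new conditions are
\[
Q'_{\star j}=(1-\vartheta)Q_{\star j}+\vartheta Q_{0j}\geq0,\qquad Q'_{j\star}=F_j-\vartheta F_0\geq0\ .
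\]
We obtain an instance with the same iterates and the same $g_\sigma$. Since $\|g_0\|\to1/\tau<1/2$, its initial distance is
\[
\|(1-\vartheta)x_0+\vartheta g_0\|\leq1-Ca/2\ .
\]

Monotonicity of $\nabla f$ gives $\ip{\delta}{\bar g}\geq0$, and smoothness gives $\|\delta\|\leq a\|\bar g\|$. Hence $\ip{\delta}{g_N}\geq-a\omega\|\bar g\|$. After rescaling to unit initial distance, the squared gradient norm at the average is at least
\[
\frac{\|g_N\|^2-2a\omega\|\bar g\|}{(1-Ca/2)^2}\ .
\]
This exceeds $\|g_N\|^2$ whenever $4\omega\|\bar g\|<C\|g_N\|^2$. By~\eqref{limit}, that holds for all $\sigma$ once $h$ is close enough to $h^\circ$.\qed

\section{Two Dimensions Cannot Detect the Failure}\label{sec:dim}
The violating instances in Theorem~\ref{thm:tie} have the smallest possible dimension.

\begin{theorem}
For either measure and all $h\in\R^3$ near $\bar h$, the Huber bound holds on every instance of dimension at most two.
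\end{theorem}
\begin{proof}
Otherwise, take schedules $h\to\bar h$ and feasible planar data with $\|x_0\|=1$ and $\Delta<0$. The limits~\eqref{limit} hold as before. Since $M$ has zero row sums and tends to $qq^T$, the last sum in~\eqref{cert} equals $\|U\|^2+o(\omega^2)$. Therefore $\omega>0$, both $U$ and $W$ are $o(\omega)$, and every $Q$ appearing in~\eqref{cert} is $o(\omega^2)$. By~\eqref{basic},
\begin{equation}\label{blow}
\ip{g_i-g_j}{y_i}\geq-o(\omega^2)\ \text{ for all }i,j,\qquad\ip{g_i-g_j}{y_i}=o(\omega^2)\ \text{ on }E\ .
\end{equation}

Rotate so that $g_3=(\eta,0)$ with $\eta>0$. From $W=o(\omega)$, we have $y_k=T_kg_3+O(\omega)$. Applying~\eqref{blow} to $(0,1)$, $(1,2)$, and $(2,3)$ shows that the first coordinates of the gradients differ by $O(\omega^2)$. Along a subsequence, the following limits of coordinates thus exist:
\[
\hat v_k=\lim g_k^{(2)}/\omega,\qquad\hat u_k=\lim y_k^{(2)}/\omega,\qquad\hat\gamma_k=\lim\eta\,(g_k^{(1)}-\eta)/\omega^2\ .
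\]
Here $\hat v_3=0$, $\max_k|\hat v_k|=1$, and $(\hat v,\hat u)$ is a scalar trajectory of $\bar h$ with $U=W=0$.

Consider the four affine functions $\ell_j(\zeta)=\hat\gamma_j+\hat v_j\zeta$ and the points $\zeta_i=\hat u_i/T_i$ for $i\leq2$. By~\eqref{blow}, their maximum is attained by $\ell_0,\ell_1$ at $\zeta_0$, by $\ell_1,\ell_2,\ell_3$ at $\zeta_1$, and by $\ell_0,\ell_2,\ell_3$ at $\zeta_2$.

Suppose $\zeta_1\neq\zeta_2$. Then $\ell_2=\ell_3$ is constant and maximal on a nontrivial interval. From $U=0$, we get $\hat v_0=-\rho\hat v_1\neq0$. So $\ell_0$ and $\ell_1$ have slopes of opposite signs and can be maximal only on opposite sides of that interval. This contradicts their both being maximal at $\zeta_0$.

Suppose instead $\zeta_1=\zeta_2$. Subtracting the scalar Huber trajectory with gradient $\zeta_1$ leaves some multiple $u$ of~\eqref{modeB}. Since $\ell_0$ and $\ell_1$ agree at both $\zeta_0$ and $\zeta_1$,
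\[
0=(\hat v_0-\hat v_1)(\zeta_0-\zeta_1)=u^2(\Lambda+1)(w_0\Lambda-1)/T_0\ .
\]
Hence $u=0$ and $\hat v$ is constant, again a contradiction.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:cert}}\label{app}

\subsection{A Family of Identities}
Let $H=h_0+h_1$. Put $K=\tau$ for the objective gap and $K=\tau^2$ for the gradient norm. Given $h$ and two parameters $\alpha,\kappa$, define $c_0,c_1,c_3$ by
\begin{equation}\label{rows}
T_2c_0=\tau h_0-\alpha H,\qquad T_1c_1=\tau h_1+\alpha h_0,\qquad T_2c_3=\kappa h_1+\tau(1+h_2)-K\ .
\end{equation}
Set $c_2=\tau-c_0-c_1-c_3$ and
\begin{gather*}
\lambda_{01}=\alpha,\qquad\lambda_{13}=\kappa,\qquad\lambda_{20}=\nu:=\alpha-c_0,\\
\lambda_{12}=\beta:=c_1+\alpha-\kappa,\qquad\lambda_{23}=\mu:=\tau-c_3-\kappa\ .
\end{gather*}
With these choices, the values $F_k$ in $\sum_kc_kQ_{\star k}+\sum_E\lambda_{ij}Q_{ij}$ add up to $-\tau F_3$. Expanding the remaining terms gives
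\begin{equation}\label{ident}
\|x_0\|^2-2\tau F_3-K\|g_3\|^2=\|W\|^2+2\sum_kc_kQ_{\star k}+2\sum_E\lambda_{ij}Q_{ij}+\sum_{i,j}A_{ij}\ip{g_i}{g_j}\ .
\end{equation}
Writing $d_k=h_k-c_k$, with the convention $h_3=1$, the symmetric matrix $A$ is
\[
\begin{pmatrix}
2c_0-c_0^2-2\nu w_0&c_1d_0+\alpha w_0-\nu h_1&c_2d_0-\nu&c_3d_0\\
\cdot&2(c_1+\alpha)-c_1^2&c_2d_1+\beta w_1&c_3d_1+\kappa w_1\\
\cdot&\cdot&2(c_2+\beta)-c_2^2&c_3d_2+\kappa h_2+\mu w_2\\
\cdot&\cdot&\cdot&2\tau-c_3^2-K
\end{pmatrix}.
\]
The equations~\eqref{rows} say that rows $0$, $1$, and $3$ sum to zero. The sum of all entries is $2\tau(1+S)-\tau^2-K=0$, so row $2$ sums to zero as well.

Let $Z=A$ for the objective gap. For the gradient norm, where $\sum_kd_k=0$, let $Z=A+dd^T$. In both cases, $Z$ has zero row sums. We will arrange that $Z_{00},Z_{03}>0$ and, for some $\rho>0$,
\begin{gather}
Z_{01}=\rho Z_{00},\qquad Z_{11}=\rho^2Z_{00},\qquad Z_{13}=\rho Z_{03},\label{rank}\\
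\mathcal D:=Z_{33}-Z_{03}^2/Z_{00}=0\ .\nonumber
\end{gather}
Zero row sums then force $Z=qq^T$, where
\[
q_0=\sqrt{Z_{00}},\qquad q_1=\rho q_0,\qquad q_3=Z_{03}/q_0,\qquad q_2=-q_0-q_1-q_3\ .
\]

For each measure, we solve~\eqref{rows} and~\eqref{rank} continuously in $\rho$ near zero and in one more parameter ranging over a compact interval. At $\rho=0$, we check that $\mathcal D$ has opposite signs at the endpoints, and that all required strict inequalities other than $q_1>0$ hold throughout the interval. These facts persist for small $\rho>0$. The intermediate value theorem then provides $\bar h$. For $h$ near $\bar h$, we hold $\alpha,\kappa$ fixed and use~\eqref{rows}.

At $\rho=0$, the inequalities in (c) follow from
\begin{equation}\label{check}
w_0\Lambda>1,\qquad z/T_2<w_1/h_1<1/h_0\ .
\end{equation}
Indeed, $\Lambda>w_1$. Also, $\xi_1$ lies strictly between $\xi_2$ and $w_1/h_1$, and $\xi_0$ lies strictly between $\xi_1$ and $1/h_0$, since $T_1=T_2+h_1$ and $T_0=T_1+h_0$.

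\subsection{Verification for the Objective Gap}
Here~\eqref{ident} is~\eqref{cert} with $M=A$. Fix $c_1=13/4$ and $h_1=13/4-s$ for $s\in[0.98,1]$. Treat $\alpha,h_0,\nu$ as unknowns, with $c_0=\alpha-\nu$. The second equation of~\eqref{rows} determines $\tau$, and then $h_2=(\tau-1)/2-H$.

At $\rho=0$, the equations $Z_{11}=0$ and $Z_{01}=0$ give
\[
\alpha=\frac{65}{32},\qquad h_0=\frac{32}{169}\left(\frac{1105}{128}-\nu s\right),\qquad\tau=\frac{1521}{128s}-\nu\ .
\]
The first equation of~\eqref{rows} becomes
\[
\Phi(\nu,s):=s\left(1-\frac{64s}{169}\right)\nu^2-\left(s^2-\frac{3219}{416}s+\frac{1521}{128}\right)\nu+\frac{65}{32}\left(\frac{297}{128}-s\right)=0\ .
\]
The quadratics $\Phi(0.55,\cdot)$ and $\Phi(0.56,\cdot)$ increase on $[0.98,1]$, with $\Phi(0.55,0.98)>0.015$ and $\Phi(0.56,1)<-0.004$. So for each $s$ there is a simple root $\nu\in(0.55,0.56)$. This successive elimination shows that the Jacobian in $(\alpha,h_0,\nu)$ is nonsingular. By the implicit function theorem and compactness, the solution extends continuously to small $\rho$. The two remaining equations give
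\[
\kappa=\frac{c_3(s+\rho d_0)}{w_1},\qquad c_3=\frac{\tau h_2}{T_2-h_1(s+\rho d_0)/w_1}\ .
\]

At $\rho=0$, substituting the ranges of $s$ and $\nu$ yields, in turn,
\begin{gather*}
h_0\in[1.528,1.533],\quad\tau\in[11.32,11.58],\quad h_2\in[1.35,1.52],\quad c_0\in[1.471,1.482],\\
d_0\in[0.046,0.062],\quad Z_{00}\in[0.17,0.2],\quad c_3\in[3,3.8],\quad\kappa\in[2.3,3.1]\ .
\end{gather*}
Hence $c_2,\beta,\mu>2$, and all multipliers are positive. Also $q_3/q_0=c_3d_0/Z_{00}\geq0.69$, so $\Lambda>2.4$. The endpoint values, rounded, are
\[
\begin{array}{c|cccccccr}
s&\nu&h_0&\tau&h_2&d_0&Z_{00}&c_3&\mathcal D\\\hline
0.98&0.55348&1.53191&11.57184&1.48401&0.05414&0.18293&3.4220&-0.33\\
1&0.55902&1.52877&11.32380&1.38313&0.05653&0.18582&3.3008&0.24
\end{array}
\]
so $\mathcal D$ changes sign.

For (b), the last row of $A$ gives
\[
\sum_jA_{3j}g_j=c_3W-\tau y_3+\kappa y_1+\mu y_2\ .
\]
At $\bar h$, the left side is $q_3U$. Taking $a_1=\kappa/\tau$ and $a_2=\mu/\tau$, we get $W=(\tau V+q_3U)/c_3$ and $a_1+a_2=1-c_3/\tau<1$. Finally, at $\rho=0$ we have $z=s\leq1$, $T_2>6$, and $w_1/h_1\in[0.55,0.56]$. This verifies~\eqref{check}.

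\subsection{Verification for the Gradient Norm}
Now the relevant entries of $Z$ are
\begin{align*}
Z_{00}&=h_0^2-2\alpha w_0,&Z_{01}&=h_1(h_0-\alpha)+\alpha w_0,&Z_{11}&=h_1^2+2\alpha-2w_1c_1,\\
Z_{03}&=d_0,&Z_{13}&=d_1+\kappa w_1,&Z_{33}&=1+2\tau-\tau^2-2c_3\ .
\end{align*}
Fix $h_0=3/2$ and $h_1=1+w$ for $w\in[0.89,0.9]$. The first two equations of~\eqref{rank} determine $\alpha$ and $c_1$. The second equation of~\eqref{rows} determines $\tau$, and hence $h_2=\tau-1-H$. The remaining equations determine $c_0$, $\kappa$, and $c_3$ in turn. All are rational functions of $(w,\rho)$. At $\rho=0$,
\begin{gather*}
\alpha=\frac{3(1+w)}{1+2w},\qquad c_1=\frac{h_1^2+2\alpha}{2w},\qquad\tau=\frac52+\frac{2w(7+5w)}{7+w-2w^2},\qquad Z_{00}=\frac{3(2w-1)}{4(1+2w)},\\
h_2d_0=\frac{3(3-2w)}{4(1+2w)},\qquad\kappa=\frac{c_1-h_1}{w},\qquad c_3=\frac{\kappa h_1-\tau H}{h_2},\qquad\Lambda=\frac{2w}{2w-1}\ .
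\end{gather*}
On the whole interval, these formulas give
\begin{gather*}
\alpha\in[2.03,2.04],\quad c_1\in[4.2,4.4],\quad\tau\in[5.73,5.8],\quad h_2\in[1.33,1.41],\\
Z_{00}\in[0.21,0.22],\quad d_0\in[0.22,0.25],\quad\kappa\in[2.5,2.9],\quad c_3<-9,\quad c_2>8\ .
\end{gather*}
Hence $\nu,\beta,\mu>0$, $q_0<0.47$, and $q_3<0.55$. With $a_1=a_2=0$, the conditions~\eqref{check} hold because $z=0$, $\Lambda\geq9/4$, and $w_1/h_1<1/2$. The endpoint values, rounded, are
\[
\begin{array}{c|cccccr}
w&\tau&d_0&Z_{00}&c_3&Z_{33}&\mathcal D\\\hline
0.89&5.73210&0.24524&0.21043&-10.6678&0.943&0.66\\
0.9&5.79618&0.23022&0.21429&-10.5352&0.067&-0.18
\end{array}
\]
so again $\mathcal D$ changes sign.

It remains to remove the negative multiplier $c_3$. Keep $q$ fixed at its value for $\bar h$, and set
\[
\hat c_k=h_k-\tfrac35q_k,\qquad\hat W=x_0-\sum_k\hat c_kg_k=y_3+\tfrac35U\ .
\]
Substituting $Q_{\star k}=Q_{3k}+\ip{g_k}{y_3}-F_3$ and $W=y_3+\sum_kd_kg_k$ into~\eqref{ident} gives
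\begin{align*}
\Delta={}&\|\hat W\|^2+2\sum_k\hat c_kQ_{\star k}+2\sum_E\lambda_{ij}Q_{ij}+2\sum_{k\leq2}(c_k-\hat c_k)Q_{3k}+2\tau Q_{3\star}\\
&+\sum_{i,j}\left(Z-\tfrac9{25}qq^T\right)_{ij}\ip{g_i}{g_j}\ .
\end{align*}
The ranges above show that every $\hat c_k$ is positive, that $c_1>\hat c_1$, and that $c_2>\hat c_2$. At $\bar h$, also $c_0-\hat c_0=q_0(\frac35-q_3)>0$. This is~\eqref{cert} with $\hat c$ in place of $c$. Its matrix at $\bar h$ is $(\frac45q)(\frac45q)^T$, which gives (a) and leaves the ratios in (c) unchanged. The formula for $\hat W$ gives (b).\qed

\end{document}
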